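# On exact recovery of outliers when their number is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a normal sample to which 'outliers' are added beyond the largest 'good' error, and ask for the best worst-case probability of finding exactly these 'outliers'. When their number is known, this probability rises from $1/2$ to $1$ as the gap to the 'outliers' passes the order $n^{-1/2}$. When their number is unknown, it only rises from $1/4$ to $1/e$ at that order, and then from $1/e$ to $1$ at the order $(\log n)^{-1/2}$. We give the limits explicitly, along with estimators that attain them. We also find the best coverage of confidence intervals for the number of 'outliers'.

## 1 Introduction

Rules for rejecting outlying observations are much older than robust statistics. In the mixture model of Huber (1964), they cannot be expected to find the contaminated observations exactly, since these may fall among the others. The situation is different in the models of Berenguer-Rico, Johansen and Nielsen (2023) and Klooster and Nielsen (2025), where each 'outlier' is more extreme than all 'good' observations. The sample then has a true dividing line.

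Klooster and Nielsen (2025) show that standard scale estimators are inconsistent under such contamination. They point to least trimmed squares (LTS), which needs the number of 'good' observations instead of a scale, and suggest that the required proportion may be easier to estimate. In their simulations, the 'outliers' are placed at a distance $\xi=1$ or $\xi=3$ from the largest 'good' error, and LTS with estimated trimming works very well.

We ask how large the gap $\xi$ must be for the dividing line to be found, and with what probability it can be found when the gap is smaller. The table gives the limit of the best worst-case probability of recovering the set of 'outliers'. Location and scale are unknown, $h$ is the number of 'good' observations, $p=\Phi(\kappa/2)$, and $v_1$ is given in (3.3).

| Gap $\xi$ | $h$ known | $h$ unknown |
|---|---|---|
| $o(n^{-1/2})$ | $1/2$ | $1/4$ |
| $\kappa h^{-1/2}$ | $p$ | $p^2\exp(1/p-2)$ |
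| $n^{-1/2}\ll\xi\ll(\log n)^{-1/2}$ | $1$ | $1/e$ |
| $\gamma(2\log n)^{-1/2}$, $\gamma>0$ | $1$ | $v_1(\gamma)$ |
| $\gg(\log n)^{-1/2}$ | $1$ | $1$ |

The last column applies as soon as the number of possible values of $h$ diverges, however slowly. Thus, even knowing the limiting proportion of 'good' observations is of no help.

Earlier theory for these models takes $h$ as known or concerns consistent estimation of the proportion $h/n$. We estimate $h$ itself with an error that is bounded in probability, uniformly over the contamination, and we find the best possible probability for each error margin. We are not aware of earlier bounds in these models that apply to all estimators.

Section 2 reviews the models and a related problem in optimal stopping. Section 3 has the results, which are evaluated numerically in Section 4. Proofs are in the Appendix.

## 2 Background

Let $y_i=\mu+\sigma\varepsilon_i$ for $i=1,\dots,n$, with unknown $\mu\in\mathbb R$ and $\sigma>0$. The 'good' observations have indices in an unknown set $\zeta$ with $h$ elements. Their average is $\bar y_\zeta$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

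### 2.1 Contamination beyond the 'good' errors

There are two ways to say that the 'outliers' are extreme. In the first, their errors exceed the 'good' errors in absolute value. This is how we read Assumption 3.6 of Klooster and Nielsen (2025), which allows 'outliers' on both sides, and it is our main model.

In the second, their errors lie outside the realized range of the 'good' errors. This is the LTS model of Berenguer-Rico et al. (2023), which we treat in Section 3.7. In both cases we let the 'outliers' depend on the 'good' observations, as in the finite sample breakdown point of Donoho and Huber (1983).

### 2.2 Least trimmed squares

Given $h$, the LTS estimator of Rousseeuw (1984) averages the $h$-subset with the smallest variance. Berenguer-Rico et al. (2023) and Berenguer-Rico and Nielsen (2023) give conditions under which it has the same asymptotic distribution as least squares applied to $\zeta$. The first of these papers also proposes a consistent, cumulant based estimator of the proportion of 'good' observations.

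An oracle property can be understood in two senses. In the weak sense, an estimator differs from $\bar y_\zeta$ by $o_p(n^{-1/2})$. In the strong sense, it equals $\bar y_\zeta$ with probability tending to one. Our question concerns the strong sense.

### 2.3 Estimating the number of 'outliers'

Classical procedures use repeated tests or outlier regions (Rosner, 1983; Davies and Gather, 1993). Johansen and Nielsen (2016) obtain Poisson limits for the number of false detections. Bhattacharya, Kallitsis and Stoev (2019) count the 'outliers' in a heavy tailed sample by testing successive spacings from the inside outwards. These procedures are calibrated on samples without contamination. Our estimators also work outwards, but they are calibrated on the least favourable contamination.

### 2.4 Stopping on the last arrival

Suppose the points of a Poisson process are revealed one at a time and we wish to stop on the last one. The best probability of success is $1/e$; see Bruss (2000) and the discussion in Wästlund (2011). Tamaki (2010) solves the problem of stopping on one of the last $m$ successes. The constants $v_m(0)$ below are familiar from that literature.

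A statistician sees the whole sample and need not stop. Yet, everything that follows the last 'good' observation is controlled by the contamination. We construct contaminations that make looking ahead worthless. The constructions were guided by the dual approach to optimal stopping (Rogers, 2002; Haugh and Kogan, 2004), but the proofs use no results from that theory.

## 3 Asymptotic results

### 3.1 Asymptotic sequence of models

Let $h_n$ and $\Delta_n\ge0$ be integers with $h_n+\Delta_n\le n$ and $\liminf h_n/n>1/2$. Let $\xi_n\ge0$.

**Assumption 3.1.**
(i): The set $\zeta$ is deterministic and $h_n\le h\le h_n+\Delta_n$.
(ii): The errors $\varepsilon_i$, $i\in\zeta$, are independent $\mathsf N(0,1)$.
(iii): $|\varepsilon_j|>\max_{i\in\zeta}|\varepsilon_i|+\xi_n$ for all $j\notin\zeta$.

Let $\mathcal P_n(\xi_n)$ consist of all choices of $\mu,\sigma,\zeta$ and of the joint error distribution that satisfy Assumption 3.1. The number $h$ is known if $\Delta_n=0$, and we call it unknown if $\Delta_n\to\infty$. For instance, we may know only that $h\ge0.6n$, or we may know that there are at most $\log\log n$ 'outliers'.

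Estimators may depend on $h_n,\Delta_n,\xi_n$ and may be randomized. The best probability of recovering $\zeta$, and the best probability of covering $h$ by $m$ consecutive integers, are
$$
\mathsf R_n=\sup_{\hat\zeta}\inf_{\mathcal P_n(\xi_n)}\mathsf P(\hat\zeta=\zeta),\qquad
\mathsf C_{n,m}=\sup_{\hat h}\inf_{\mathcal P_n(\xi_n)}\mathsf P(\hat h\le h\le\hat h+m-1).
$$
We measure the gap on two scales.

**Assumption 3.2.** $\xi_nh_n^{1/2}\to\kappa\in[0,\infty]$ and $\xi_n(2\log n)^{1/2}\to\gamma\in[0,\infty]$.

Throughout, $p=\Phi(\kappa/2)$. Note that $\gamma=0$ whenever $\kappa<\infty$.

### 3.2 A preliminary estimator

We form residuals from two steps of hard rejection with diverging cut-offs, in the spirit of Gervini and Yohai (2002) and Johansen and Nielsen (2016). Let $\mu_0,\sigma_0$ be the median and the unnormalized median absolute deviation. Define
$$
I_1=\{i:|y_i-\mu_0|\le\sigma_0(\log n)^{1/3}\},\qquad I_2=\{i:|y_i-\mu_1|\le\sigma_1(1.5\log n)^{1/2}\},
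$$
where $\mu_1,\sigma_1$ are the average and standard deviation over $I_1$. Let $\tilde\mu,\tilde\sigma$ be the average and standard deviation over $I_2$, and let $\tilde h=|I_2|$. Lemma A.1 shows that $\tilde\mu$ has the weak oracle property.

Order the residuals $r_i=|y_i-\tilde\mu|/\tilde\sigma$ as $r_{(1)}\le\dots\le r_{(n)}$ and put $r_{(n+1)}=\infty$. Let $\hat\zeta(k)$ hold the indices of the $k$ smallest residuals. The cut-off $c(u)=\Phi^{-1}\{1-u/(2\tilde h)\}$ is exceeded by about $u$ 'good' residuals on average. Define
$$
\hat h(u,g)=\min\{k\le n:\ r_{(k)}>c(u),\ r_{(k+1)}-r_{(k)}\ge g\},\tag{3.1}
$$
with the value $n$ if there is no such $k$.

### 3.3 Recovery when the number of 'outliers' is known

**Theorem 3.1 (Known number).** *Suppose Assumptions 3.1, 3.2, while $\Delta_n=0$ and $h_n<n$. Then $\mathsf R_n\to p$. The limit is attained by $\hat\zeta(h_n)$.*

The only difficulty here is an 'outlier' near the mirror image of the most extreme 'good' observation. Deciding which of the two is further from $\mu$ requires an estimate of $\mu$ with an error below $\xi_n/2$, in units of $\sigma$.

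### 3.4 Counting the 'outliers'

For $m\ge1$ and $\theta=e^{-\gamma}$, let
$$
\pi_k=\prod_{j=m}^{k-1}(1-\theta^j),\qquad H(u)=\sum_{k\ge m}\pi_k\frac{u^k}{k!},\tag{3.2}
$$
where empty products equal one. Define
$$
v_m(\gamma)=\sup_{u>0}w(u),\qquad w(u)=e^{-u}\sum_{k\ge1}\pi_k\frac{u^k}{k!}.\tag{3.3}
$$

**Theorem 3.2 (Counting).** *Suppose Assumptions 3.1, 3.2, while $\Delta_n\to\infty$. Then $\mathsf C_{n,m}\to v_m(\gamma)$ for each $m\ge1$. The limit equals one if and only if $\gamma=\infty$. For $\gamma<\infty$, it is attained by $\hat h(u_*,\xi_n-1/\log n)$, where $u_*$ solves $H(\theta u_*)=1$.*

When $\gamma=0$, the formulas reduce to
$$
u_*=(m!)^{1/m},\qquad v_m(0)=e^{-u_*}\sum_{k=1}^m\frac{u_*^k}{k!},\qquad v_1(0)=1/e.\tag{3.4}
$$
Without a gap, the optimal point estimator accepts all residuals up to $c(1)$, and it also accepts the first residual above $c(1)$. Accepting that one exceedance is essential, since the plain cut-off will rarely fall between the last 'good' observation and an 'outlier' placed right next to it.

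Since $v_m(0)\to1$ as $m\to\infty$, confidence intervals for $h$ of any level can have a length that does not grow with $n$. Exact counting with probability tending to one, however, requires $\xi_n(\log n)^{1/2}\to\infty$. The same gap is needed for the strong oracle property to hold uniformly, whatever the estimator; see Remark A.1.

### 3.5 Recovery when the number of 'outliers' is unknown

For small gaps, the counting problem interacts with the mirror image problem. Let
$$
u_1=2-1/p,\qquad u_2=u_1-2\log p,
$$
and note that $c(0)=\infty$. Go through the observations in order of increasing residuals. Stop at the first observation $i$ that satisfies one of the following conditions.

1. $r_i>c(u_1)$. Then let $\hat\zeta_*=\{l:r_l\le r_i\}$.
2. $c(u_2)<r_i\le c(u_1)$ and $y_i>\tilde\mu$. Then let $\hat\zeta_*=\{i\}\cup\{l:r_l\le r_i-1/\log n\}$.

If there is no such observation, let $\hat\zeta_*=\{1,\dots,n\}$.

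**Theorem 3.3 (Recovery).** *Suppose Assumptions 3.1, 3.2, while $\Delta_n\to\infty$.*
*(a): If $\kappa<\infty$, then $\mathsf R_n\to p^2\exp(1/p-2)$. The limit is attained by $\hat\zeta_*$.*
*(b): If $\kappa=\infty$, then $\mathsf R_n\to v_1(\gamma)$.*

One might expect the limit in (a) to be $p/e$, the product of the limits in Theorems 3.1 and 3.2. In fact, it is larger for all $\kappa<\infty$. Without a gap, it is $1/4$ rather than $1/(2e)\approx0.18$. The optimal rule then stops in the right tail only, although the model is symmetric. It gives up when the most extreme 'good' error is negative, and in return it is not misled by a mirror image.

### 3.6 Unknown gap

The optimal rules depend on $\xi_n$. It would be convenient to have one estimator that counts well separated 'outliers' exactly and still does reasonably well without a gap. For a sequence of estimators $\hat h$ and a fixed $\xi\ge0$, let
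$$
A_\xi=\liminf_{n\to\infty}\inf_{\mathcal P_n(\xi)}\mathsf P(\hat h=h).
$$
Let $\hat k$ be the smallest $k$ with $r_{(k+1)}-r_{(k)}\ge(\log n)^{-1/4}$.

**Theorem 3.4 (Unknown gap).** *Let $\Delta_n\to\infty$, $\xi>0$ and $0\le u\le1$.*
*(a): Any estimator with $A_\xi\ge(1+u)e^{-u}$ has $A_0\le ue^{-u}$.*
*(b): The estimator $\min\{\hat h(u,0),\hat k\}$ has $A_\xi\ge(1+u)e^{-u}$ and $A_0=ue^{-u}$.*

In particular, $A_\xi=1$ forces $A_0=0$. An estimator that is uniformly reliable for separated 'outliers' must fail completely for some contamination without a gap.

### 3.7 The LTS model

**Assumption 3.3.** For each $j\notin\zeta$, either $\varepsilon_j>\max_{i\in\zeta}\varepsilon_i+\xi_n$ or $\varepsilon_j<\min_{i\in\zeta}\varepsilon_i-\xi_n$.

**Theorem 3.5 (LTS model).** *Define $\mathsf R_n$ with Assumption 3.3 in place of Assumption 3.1(iii). Suppose Assumption 3.2, while $\Delta_n\to\infty$. Then $\mathsf R_n\to\{v_1(\gamma)\}^2$.*

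The two tails are now separate problems, and there is no transition at the order $n^{-1/2}$. Without a gap, the limit is $e^{-2}$.

## 4 Numerical illustration

We evaluate the limits above. Table 1 shows that gaps of order $n^{-1/2}$ are very useful when $h$ is known and of little use otherwise. On the wider scale, we have for instance $v_1(\log2)\approx0.53$.

*Table 1: Limiting probability of exact recovery.*

| $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $h$ known | 0.500 | 0.691 | 0.841 | 0.933 | 0.977 |
| $h$ unknown | 0.250 | 0.275 | 0.314 | 0.344 | 0.360 |

Table 2 evaluates (3.4). Without a gap, eight consecutive integers suffice for an asymptotic 95% confidence interval for the number of 'outliers', while seven do not.

*Table 2: Best limiting coverage of $m$ consecutive integers when $\gamma=0$.*

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
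| $u_*$ | 1.00 | 1.41 | 1.82 | 2.21 | 2.61 | 2.99 | 3.38 | 3.76 |
| $v_m(0)$ | 0.368 | 0.587 | 0.726 | 0.817 | 0.877 | 0.917 | 0.944 | 0.962 |

In Theorem 3.4, requiring $A_\xi=0.95$ allows $A_0\approx0.25$, while $A_\xi=0.99$ allows $A_0\approx0.13$.

## 5 Discussion

Estimating the amount of trimming is easy in one sense and hard in another. The number of 'outliers' can be found to within a few observations, with no assumption beyond their being extreme (Theorem 3.2). Finding them exactly takes a gap that is large relative to $(\log n)^{-1/2}$, against $n^{-1/2}$ when their number is known (Theorems 3.1, 3.3). Designs with a fixed gap, such as those of Klooster and Nielsen (2025), belong asymptotically to the easiest regime. Performance in that regime is traded against performance at small gaps (Theorem 3.4).

The results are minimax. The least favourable contamination varies with $n$ and with the 'good' errors, so there is no conflict with oracle results for a fixed distribution of the 'outliers'. It involves only a few strategically placed observations, while all other 'outliers' are remote.

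Normal extremes converge slowly, and we have not studied the accuracy of the limits in finite samples. Regression with leverage and an unknown distribution of the 'good' errors are natural next cases for the exact recovery problem.

## A Proofs

We write 'with large probability' for probability tending to one.

### A.1 Tools for attaining the limits

To bound a worst-case probability from below, it suffices to consider an arbitrary sequence of models. The estimators of $h$ and $\zeta$ are location-scale invariant, so we set $\mu=0$ and $\sigma=1$.

**Lemma A.1.** *Under Assumption 3.1, also with part (iii) replaced by Assumption 3.3, we have $\tilde\mu=\bar y_\zeta+o_p(n^{-1/2})$, $\tilde\sigma=1+O_p(n^{-1/2})$ and $\tilde h/h\overset p\to1$.*

*Proof.* With large probability, all 'outliers' exceed $(1.8\log n)^{1/2}$ in absolute value. Since $\liminf h/n>1/2$, the statistics $\mu_0,\sigma_0$ are bounded in probability. With large probability, the interval $\mu_0\pm1/2$ holds no 'outliers' and, by the Glivenko–Cantelli theorem, at most $0.4h$ 'good' observations. Then $\sigma_0\ge1/2$.

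Suppose $\{i\in\zeta:|\varepsilon_i|\le x\}\subset I\subset\zeta$ for a deterministic $x\ge1$. For $q=0,1,2$, the sums of $\varepsilon_i^q$ over $I$ and over $\zeta$ differ by at most
$$
\sum_{i\in\zeta}\varepsilon_i^21_{(|\varepsilon_i|>x)}=O_p(nxe^{-x^2/2}).
$$
With large probability, this applies to $I_1$ with $x=(\log n)^{1/3}/3$. Hence $\mu_1\overset p\to0$ and $\sigma_1\overset p\to1$. In turn, it applies to $I_2$ with $x=(1.2\log n)^{1/2}$, for which the bound is $o_p(n^{1/2})$. ∎

The triangle inequality gives
$$
\max_{i\le n}\big|\tilde\sigma r_i-|\varepsilon_i|\big|\le|\tilde\mu|=O_p(n^{-1/2}),\tag{A.1}
$$
and the same bound holds for the corresponding order statistics.

Let $b$ solve $2h\{1-\Phi(b)\}=1$, so that $b\sim(2\log n)^{1/2}$ and $2h\varphi(b)\sim b$. Write the 'good' error with the $j$th largest absolute value as $S_j(b-b^{-1}\log a_j)$, where $S_j$ is its sign. Thus $a_1<a_2<\cdots$. Let $M=\max_{i\in\zeta}|\varepsilon_i|$.

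**Lemma A.2.** *Suppose the conditions of Lemma A.1.*
*(a): The sequences $(a_j)$ and $(S_j)$ and the variable $h^{1/2}\tilde\mu$ converge jointly in finite dimensional distributions. The limits are independent. They are the points of a unit rate Poisson process on $(0,\infty)$, independent fair signs, and a standard normal variable.*
*(b): For $u>0$, $\tilde\sigma c(u)=b-b^{-1}\log u+o_p(b^{-1})$.*
*(c): Suppose Assumptions 3.1, 3.2 and let $F_n=\{S_1h^{1/2}\tilde\mu\ge-\xi_nh_n^{1/2}/2\}$. Then $\mathsf P(F_n)\to p$, and $F_n$ is asymptotically independent of $(a_j,S_j)$. On $F_n$, apart from an event of vanishing probability, all 'good' residuals are strictly smaller than all 'outlier' residuals.*

*Proof.* Mills' ratio gives $2h\{1-\Phi(b+v/b)\}\to e^{-v}$, locally uniformly in $v$. The Poisson limit follows. The average $\bar y_\zeta$ is independent of the deviations $\varepsilon_i-\bar y_\zeta$, $i\in\zeta$. Using these deviations in place of the errors changes each $(\log a_j,S_j)$ by $o_p(1)$, since $b\bar y_\zeta\overset p\to0$. With Lemma A.1, this gives (a). Part (b) holds since $2h[1-\Phi\{c(u)\}]\overset p\to u$ and $b^2(\tilde\sigma-1)\overset p\to0$.

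The first two claims in (c) follow from (a). The two largest absolute 'good' errors differ by $b^{-1}\log(a_2/a_1)$, which dominates $\tilde\mu$. Thus, with large probability, the largest 'good' value of $\tilde\sigma r_i$ is $M-S_1\tilde\mu$. An 'outlier' with sign $S_1$ has a larger value. An 'outlier' with the opposite sign has a value above $M+\xi_n+S_1\tilde\mu$, which is at least $M-S_1\tilde\mu$ on $F_n$. ∎

We also use a standard fact about the order statistics $a_1<\dots<a_k$ of a uniform sample on $(0,u)$. The ratios $a_j/a_{j+1}$ are independent, with $\mathsf P(a_j/a_{j+1}\le\theta)=\theta^j$. Hence
$$
\mathsf P(a_j>\theta a_{j+1}\text{ for all }m\le j<k)=\pi_k.\tag{A.2}
$$

### A.2 Tools for the upper bounds

Fix $K>0$. Let $d\omega$ be the measure on finite subsets of $(0,K)$ that is Lebesgue measure on decreasing $r$-tuples for each $r\ge1$ and gives mass one to the empty set. If the points carry signs, each sign has weight $1/2$. Let $\Pi$ be a unit rate Poisson process on $(0,K)$ with independent fair signs. It has the constant density $e^{-K}$. We refer to the positions of the points as times. With $\ell(\omega)=\min\omega$, we have for $f\ge0$ that
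$$
\int_{\emptyset\ne\omega\subset(0,s)}f\{\ell(\omega)\}\,d\omega=\int_0^sf(t)e^{s-t}\,dt.\tag{A.3}
$$

In the constructions for unknown $h$, let $b$ solve $2h_n\{1-\Phi(b)\}=1$, and put
$$
x(s)=b-b^{-1}\log s,\qquad \bar x=x(K).
$$
Thus, small times correspond to large errors. Let $\Delta_n'=\lfloor\min(\Delta_n,n^{1/2})\rfloor$. Let $B$ be uniform on $J_n=\{h_n,\dots,h_n+\Delta_n'\}$ and independent of $\Pi$.

**Lemma A.3.** *Let $\Delta_n\to\infty$. Take $B$ independent $\mathsf N(0,1)$ errors conditioned to lie in $[-\bar x,\bar x]$, together with the errors $Sx(s)$ for $(s,S)\in\Pi$. This collection is within $o(1)$ in total variation of an unordered standard normal sample whose size $h$ is uniform on $J_n$.*

*Proof.* Consider the normal sample given $h$. The errors outside $[-\bar x,\bar x]$ form a binomial process with success probability $O(1/n)$. It is within $o(1)$ of the Poisson process with the same intensity. In the coordinate $v=b(|\varepsilon|-b)$, that intensity is
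$$
\{2h\varphi(b)/b\}\exp\{-v-v^2/(2b^2)\}.
$$
It converges to $e^{-v}$ in $L^1(-\log K,\infty)$, uniformly over $h\in J_n$. Putting $s=e^{-v}$, we may therefore generate these errors from $\Pi$, independently of $h$. The other $h-|\Pi|$ errors are conditionally independent and truncated normal. Finally, the laws of $(h-|\Pi|,\Pi)$ and $(B,\Pi)$ differ by at most $K/\Delta_n'\to0$. ∎

We use the lemma in the following way, always with bounded $\xi_n$. Let $\sigma=1$ and let $\mu=O_p(1)$ be independent of the 'good' errors in Lemma A.3. Add $O_p(1)$ 'outliers', called *decoys*, that satisfy the gap condition with large probability. Fill up the sample with observations equal to $n$, and permute it at random. There is room for the decoys, since $n-B\overset p\to\infty$.

By coupling, we can make the 'good' errors exactly normal given $(\mu,\zeta)$, and move any 'outlier' that violates the gap condition, through a change on an event of vanishing probability. The result is a mixture of distributions in the model. Hence, *the worst-case success probability of any estimator is at most its success probability in this experiment plus $o(1)$*, where the remainder does not depend on the estimator.

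When $\Pi$ is empty, we add no decoys and count the estimator as successful. This costs $e^{-K}$.

### A.3 Proofs of the theorems

**Proof of Theorem 3.1.** Attainment follows from Lemma A.2(c). For the upper bound, we may assume $\kappa<\infty$. Take $\kappa'>\kappa$ and $\xi'=\kappa'h^{-1/2}$, so that $\xi'>\xi_n$ for large $n$. Let $\sigma=1$ and draw $\mu$ from $\mathsf N(0,1)$.

The most extreme 'good' observation is $\mu+SM$, where $S=S_1$. Put one 'outlier' at $\mu-S(M+\xi')$. These two observations are $z\pm(M+\xi'/2)$, where $z=\mu-S\xi'/2$. Put any further 'outliers' at $z+2M+2\xi'$ and permute the sample at random.

For the other $h-1$ 'good' observations, let $e_i=y_i-z=\varepsilon_i+S\xi'/2$. The data are generated from $(z,M,e_1,\dots,e_{h-1})$ and an independent permutation. Recovering $\zeta$ implies guessing $S$.

Given $(S,M)$, the variable $z$ has density $\varphi(z+S\xi'/2)$. The $e_i$ are independent of $z$ and of each other, with density
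$$
\varphi(e-S\xi'/2)1_{(|e-S\xi'/2|<M)}/\{2\Phi(M)-1\}.
$$
By Lemma A.2(a), $\max|e_i|<M-\xi'/2$ with large probability. On that event, the posterior log odds in favour of the true sign are
$$
S\xi'\Big(\sum e_i-z\Big)=S\xi'\sum_{i\in\zeta}\varepsilon_i+\kappa'^2/2+o_p(1)\overset d\to\mathsf N(\kappa'^2/2,\kappa'^2).
$$
The Bayes guess is therefore correct with limiting probability $\Phi(\kappa'/2)$. Let $\kappa'\downarrow\kappa$. ∎

**Proof of Theorem 3.2.** We have $\pi_k-\pi_{k+1}=\pi_k\theta^k1_{(k\ge m)}$, so that $w'(u)=e^{-u}\{1-H(\theta u)\}$. As $H$ is increasing and $w(0)=0$, we get
$$
v_m(\gamma)=\int_0^\infty f(t)e^{-t}\,dt,\qquad f(t)=\{1-H(\theta t)\}_+.\tag{A.4}
$$
Thus, $v_m$ is continuous on $[0,\infty]$ and equals one only at $\infty$. For $\gamma<\infty$, it equals $w(u_*)$.

*Attainment.* Let $\gamma<\infty$, $g=\xi_n-1/\log n$ and $N=\#\{j:a_j<u_*\}$. Let $E$ be the event that $N\ge1$ and $a_j>\theta a_{j+1}$ for $m\le j<N$. By Lemma A.2(a) and (A.2), $\mathsf P(E)\to w(u_*)$.

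By (A.1) and Lemma A.2(a,b), the following statements hold on $E$, apart from an event of vanishing probability.

- Indices $k\le h-N$ fail the first condition in (3.1).
- Indices $k=h-j$ with $m\le j<N$ fail the second condition. Indeed, $b\{r_{(k+1)}-r_{(k)}\}=\log(a_{j+1}/a_j)+o_p(1)$, while $bg\to\gamma$.
- The index $k=h$ satisfies both conditions, since $a_1<u_*$ and $r_{(h+1)}-r_{(h)}\ge\xi_n-O_p(n^{-1/2})$.

Hence $h-m+1\le\hat h(u_*,g)\le h$. The case $\gamma=\infty$ follows by continuity of $v_m$, since the model shrinks when the gap grows.

*Upper bound.* Let $\gamma<\gamma'<\infty$, and now define $\theta,H,f$ from $\gamma'$. We ignore signs at first.

Say that $\omega=\{s_1>\dots>s_r\}$ has a *break* at $k$ if $s_{k+1}<\theta s_k$. If there are breaks with $1\le k\le r-m$, take the largest such $k$ and call $\{s_1,\dots,s_k\}$ the *parent* of $\omega$.

The children of a non-empty set $\eta$ are then obtained by adding $k\ge m$ points $a_1<\dots<a_k<\theta\ell(\eta)$ with $a_j\ge\theta a_{j+1}$ for $m\le j<k$. By (A.2), these additions have measure $H\{\theta\ell(\eta)\}$.

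Let $\mathcal D(\eta)$ consist of $\eta$ and all its descendants, measured through the added points $\omega\setminus\eta$. Let $G_j$ be the measure of generation $j$, so that $G_0=1$. Parents are unique, so $G_{j+1}$ is the integral of $H\{\theta\ell(\omega)\}$ over generation $j$. The generations are disjoint, so $\sum_jG_j\le e^K$. Since $f(t)\ge1-H(\theta t)$, we get
$$
Q(\eta)=\int_{\mathcal D(\eta)}f\{\ell(\omega)\}\,d(\omega\setminus\eta)\ge\sum_{j\ge0}(G_j-G_{j+1})=1.
$$

Given $\Pi\ne\emptyset$, draw $\Omega$ from $\mathcal D(\Pi)$ with density $f\{\ell(\omega)\}/Q(\Pi)$. Let $L=|\Pi|$. The density of $(\Omega,L)$ satisfies
$$
q(\omega,k)\le e^{-K}f\{\ell(\omega)\}.\tag{A.5}
$$
It vanishes unless $\{s_1,\dots,s_k\}$ is $\omega$ or an ancestor of $\omega$. Such values of $k$ are at least $m$ apart, so $m$ consecutive integers contain at most one of them. By (A.3)–(A.5), an interval based on $\Omega$ and independent randomness covers $L$ with probability at most
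$$
e^{-K}+\int_0^Kf(t)e^{-t}\,dt\le e^{-K}+v_m(\gamma').
$$

Apply the experiment of Section A.2 with $\mu=0$ and decoys $\pm x(s)$, $s\in\Omega\setminus\Pi$, with fair signs. Their gap exceeds $\gamma'/b$, which exceeds $\xi_n$ for large $n$. The sample is built from $\Omega$ using $B$, the truncated errors, the signs and the permutation. These are all independent of $(\Omega,L)$. Since $h=B+L$, an interval for $h$ gives an interval for $L$. Let $n\to\infty$, then $K\to\infty$ and $\gamma'\downarrow\gamma$. ∎

**Proof of Theorem 3.3.** For (b), note that $\mathsf R_n\le\mathsf C_{n,1}$. By Lemma A.2(c) with $p=1$, we have $\hat\zeta(h)=\zeta$ with large probability. Thus $\hat\zeta(\hat h)$ is asymptotically as successful as $\hat h$, and Theorem 3.2 applies. We turn to (a).

*Attainment.* Let $E_1$ be the event that $F_n$ holds, that $a_1<u_1<a_2$, and that no $j$ has $u_1<a_j<u_2$ and $S_j=1$. Let $E_2$ be the event that $u_1<a_1<u_2$, that $S_1=1$, and that no $j\ge2$ has $a_j<u_2$ and $S_j=1$. We ignore events of vanishing probability.

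On $E_1$, all 'good' observations precede all 'outliers' by Lemma A.2(c). The rule stops at the last 'good' observation through condition 1, so $\hat\zeta_*=\zeta$.

On $E_2$, let $i$ be the most extreme 'good' observation. An 'outlier' that precedes $i$ is negative and has a residual below $c(u_1)$, so it does not cause a stop. The rule stops at $i$ through condition 2. By (A.1), all 'outlier' residuals exceed $r_i-O_p(n^{-1/2})$. The other 'good' residuals are below $r_i-1/\log n$, since their distance to $r_i$ is of order at least $1/b$. Again, $\hat\zeta_*=\zeta$.

The two events are disjoint. Using $e^{-(u_2-u_1)/2}=p$, Lemma A.2 gives
$$
\mathsf P(E_1)\to p^2u_1e^{-u_1},\qquad
\mathsf P(E_2)\to\int_{u_1}^{u_2}\tfrac12e^{-s}e^{-(u_2-s)/2}\,ds=p(1-p)e^{-u_1}.
$$
The sum is $p^2e^{-u_1}=p^2\exp(1/p-2)$.

*Upper bound.* Take $\kappa'>\kappa$, and from here on define $p,u_1,u_2$ from $\kappa'$. We bound the success probability in a limiting problem and then embed that problem in the model.

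*Step 1: auxiliary functions.* Let $\varphi_\pm(d)=\varphi(d\mp\kappa'/2)$. Their minimum $\varphi_0$ has integral $\alpha_0=2(1-p)$. For $0\le\alpha\le1$, define
$$
\psi^\alpha_\pm=\begin{cases}(\alpha/\alpha_0)\varphi_0,&\alpha\le\alpha_0,\\[2pt] \varphi_0+\dfrac{\alpha-\alpha_0}{1-\alpha_0}(\varphi_\pm-\varphi_0),&\alpha>\alpha_0.\end{cases}
$$
Then $\psi_\pm^\alpha\le\varphi_\pm$, and both functions have integral $\alpha$. The integral $\chi(\alpha)$ of $\frac12\max(\psi_+^\alpha,\psi_-^\alpha)$ is $\alpha/2$ for $\alpha\le\alpha_0$ and $\alpha-1+p$ for $\alpha\ge\alpha_0$.

Define the continuous function
$$
W(s)=\begin{cases}pse^{-s},&s\le u_1,\\ 2pe^{-(s+u_1)/2}-e^{-s},&u_1\le s\le u_2,\\ p^2e^{-u_1},&s\ge u_2,\end{cases}
$$
and let $\alpha(s)=\{1-e^sW(s)\}_+$. On the three pieces, $\alpha(s)$ equals $1-ps\ge\alpha_0$, then $2-2pe^{(s-u_1)/2}\le\alpha_0$, and then $0$. Differentiating on each piece gives
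$$
W'(s)=e^{-s}\chi\{\alpha(s)\}.\tag{A.6}
$$
Finally, let $f(t,d)=\frac12\max\{\psi_+^{\alpha(t)}(d),\psi_-^{\alpha(t)}(d)\}$.

*Step 2: the limiting problem.* Let $Z$ be standard normal and independent of $\Pi$. Let $(s,S)$ be the point of $\Pi$ with the smallest time, and put $D=Z+S\kappa'/2$. We generate an observation $O=(\omega,t,d)$ and a label $L$ in one of two ways.

- *Mirror.* With probability $\psi_S^{\alpha(s)}(D)/\varphi_S(D)$, let $O=(\Pi\setminus\{(s,S)\},s,D)$. Let $L$ be the symbol $+$ or $-$ according to $S$.
- *Continue.* Otherwise, draw $t<s$, a signed set $\delta\subset(t,s)$ and $d\in\mathbb R$ with joint density $f(t,d)/\{e^sW(s)\}$. This integrates to one by (A.6). Let $O=(\Pi\cup\delta,t,d)$ and let $L$ be the integer $|\Pi|$.

For the labels $\pm$, the density of $(O,L)$ is $e^{-K}\frac12\psi_\pm^{\alpha(t)}(d)$. For an integer label $k$, it is
$$
e^{-K}\frac{1-\alpha(s_k)}{e^{s_k}W(s_k)}f(t,d),
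$$
where $s_k$ is the $k$th largest time in $\omega$. Each of these densities is at most $e^{-K}f(t,d)$. Hence, a guess of $L$ based on $O$ and independent randomness is correct with probability at most
$$
e^{-K}+\int_0^Ke^{-K}e^{K-t}\chi\{\alpha(t)\}\,dt=e^{-K}+W(K)\le e^{-K}+p^2e^{-u_1}.\tag{A.7}
$$

*Step 3: embedding.* Draw $\mu$ from the normal distribution with mean zero and variance $n^{-1/2}$. Draw independent $\mathsf N(\mu,1)$ variables until $B$ of them have fallen in $[-\bar x,\bar x]$. Those $B$ values are taken as 'good' observations. Let $X$ be the list of all draws and $\tau$ its length. Then $\tau=B+O_p(1)$.

Given $\mu$, a draw falls in the symmetric difference of $[-\bar x,\bar x]$ and $[\mu-\bar x,\mu+\bar x]$ with probability $O_p(bn^{-5/4})$. With large probability, the $B$ values are therefore the first $B$ draws in the latter interval. The errors of those draws are independent of $\mu$ and distributed as in Lemma A.3.

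The stopping rule does not involve $\mu$. Thus, given $X$, the variable $\mu$ is $\mathsf N(\bar\mu,\nu^2)$, where $\bar\mu$ is a function of $X$ and $\nu^{-2}=\tau+n^{1/2}$. It follows that $Z=(\bar\mu-\mu)/\nu$ is standard normal and independent of $X$, while $\nu h_n^{1/2}\overset p\to1$.

Generate $(O,L)$ as in Step 2 from this $Z$ and an independent $\Pi$. Add the observations
$$
\mu+S'x(s')\ \text{ for }(s',S')\in\omega,\qquad\text{and the pair}\qquad\bar\mu-\nu d\pm\{x(t)+\nu\kappa'/2\}.\tag{A.8}
$$
In the mirror case, the pair consists of $\mu+Sx(s)$, which is 'good', and the decoy $\mu-S\{x(s)+\nu\kappa'\}$. In the other case, the decoys are the pair and the points from $\delta$. Their gaps are of order $1/b$, since the pair has absolute errors $x(t)+O_p(n^{-1/2})$.

In both cases, the 'good' observations in (A.8) are exactly those generated by $\Pi$, and the gap exceeds $\xi_n$ with large probability. We complete the experiment as in Section A.2.

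*Step 4: removing $\mu$.* The pair in (A.8) is a function of $(X,O)$. We show that the term $\mu$ can be dropped from the other points of (A.8).

Dropping it amounts to translating each $\log s'$ by $S'b\mu$. Condition on $X,Z,t,d,L$, on $|\omega|$ and on the ordered signs in $\omega$. This fixes $\mu$. The vector of log times in $\omega$ has a conditional Lebesgue density that depends on neither $X$ nor $n$. The law of the conditioning variables other than $X$ does not depend on $n$ either. Translation is continuous in $L^1$ and $b\mu\overset p\to0$. By dominated convergence, dropping $\mu$ changes the joint law of the sample and $\zeta$ by $o(1)$ in total variation.

After this change, the sample is built from $O$ using $X$ and the permutation, which are independent of $(O,L)$. Different labels correspond to different sets $\zeta$. Hence an estimator of $\zeta$ gives a guess of $L$, and (A.7) applies. Let $n\to\infty$, then $K\to\infty$ and $\kappa'\downarrow\kappa$. ∎

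**Proof of Theorem 3.4.** (a) Let $u>0$, $\beta=1/u-1\ge0$ and $f(t)=(1-t/u)_+$. We use two experiments with $\mu=0$.

In the first, given $\Pi$ with $\ell(\Pi)=s$, draw decoy times $\delta\subset(0,s)$ with density proportional to $f\{\ell(\Pi\cup\delta)\}+\beta1_{(\delta\ne\emptyset)}$. Since $f(t)+\beta\ge(1-t)/u$, formula (A.3) shows that the normalizing constant is at least
$$
1-\frac su+\frac1u\int_0^s(1-t)e^{s-t}\,dt=1.
$$
In the second experiment, $\delta=\emptyset$.

In both, let $\Omega=\Pi\cup\delta$ and $L=|\Pi|$, and build the sample from $\Omega$ as in the proof of Theorem 3.2. The first experiment bounds $A_0$ and the second bounds $A_\xi$. An estimator induces the same randomized guess of $L$ in both. The two densities of $(\Omega,L)$ satisfy
$$
q_1(\omega,k)+\beta q_2(\omega,k)\le e^{-K}[f\{\ell(\omega)\}+\beta].
$$
Integrate, and let $n\to\infty$ and then $K\to\infty$, to get
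$$
A_0+\beta A_\xi\le\beta+\int_0^u(1-t/u)e^{-t}\,dt=\frac{e^{-u}}u=ue^{-u}+\beta(1+u)e^{-u}.
$$
This proves the claim for $u>0$. If $A_\xi=1$, then $A_0\le ue^{-u}$ for all $0<u\le1$, so that $A_0=0$.

(b) Use the notation of Section A.1 and let $g=(\log n)^{-1/4}$. Cover $[0,b-g/5]$ by $O(\log n)$ subintervals of length $g/5$. Each contains no absolute 'good' error with probability at most $\exp\{-2h\varphi(b)g/5\}$, where the exponent is of order $(\log n)^{1/4}$. With large probability, all subintervals are therefore occupied, and also $M\le b+g/5$. Then no spacing between absolute 'good' errors exceeds $4g/5$.

By (A.1), we get $\hat k\ge h$ with large probability, with equality under $\mathcal P_n(\xi)$. Apart from an event of vanishing probability, $\hat h(u,0)=h$ if $a_1<u<a_2$, and $\hat h(u,0)\ge h$ if $a_1>u$. These events have limiting probabilities $ue^{-u}$ and $e^{-u}$. Hence $A_\xi\ge(1+u)e^{-u}$ and $A_0\ge ue^{-u}$. Part (a) gives equality for $A_0$. ∎

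**Proof of Theorem 3.5.** As before, it suffices to consider $\gamma<\infty$. Take $m=1$. After halving the times, the positive and negative points of a signed unit rate Poisson process are independent unit rate processes.

For attainment, apply (3.1) with $u=2u_*$ and $g=\xi_n-1/\log n$ separately to the observations above and below $\tilde\mu$. On each side, the 'good' observations precede the 'outliers' with large probability. By the argument for Theorem 3.2, both sides are cut correctly with probability at least $w(u_*)^2-o(1)$.

For the upper bound, take $\gamma'>\gamma$ and $\mu=0$. Add decoys to the two sides independently, as in the proof of Theorem 3.2, using halved times and the sign of that side. Assumption 3.3 then holds with large probability. The joint density of the two observed sets and the two labels is bounded by a product of two terms of the form (A.5), with $K/2$ for $K$. Recovering $\zeta$ requires both labels. The success probability is thus at most $2e^{-K/2}+\{v_1(\gamma')\}^2+o(1)$. Let $K\to\infty$ and $\gamma'\downarrow\gamma$. ∎

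**Remark A.1.** Under the conditions of Theorem 3.2, any location estimator $\hat\mu$ satisfies
$$
\limsup_{n\to\infty}\inf_{\mathcal P_n(\xi_n)}\mathsf P(\hat\mu=\bar y_\zeta)\le v_1(\gamma).
$$
To see this, take the experiment in the proof of that theorem with $m=1$. For $k=1,\dots,|\Omega|$, average the $B$ truncated errors together with the observations from the $k$ largest times in $\Omega$. These averages are almost surely distinct, since the sum of the truncated errors has a density and is independent of $\Omega$ and the signs. Thus, an estimator that equals $\bar y_\zeta$ reveals $L$.
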